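# All limiting search cost distributions for the move-to-front rule with iid weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of $n$ files with iid nonnegative weights is run under the move-to-front rule, and $S_n$ is its stationary search cost. Barrera, Huillet and Paroissin found the limit of $S_n/n$ when the mean weight is finite. We show that, after a change of normalizing constant, their density describes the individual probabilities of $S_n$ in the bulk of the list for every nonzero weight distribution. We then prove that an affine normalization of $S_n$ has a nondegenerate limit if and only if the mean is finite or the tail of the weights is regularly varying with index in $(-1,0)$. For finite mean we also estimate the speed of convergence.

*Keywords:* move-to-front, search cost, size-biased permutation, local limit theorem, regular variation.

## 1 Introduction and model

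In the move-to-front scheme of Tsetlin [18] and McCabe [15], $n$ files are kept in a list and receive independent requests. Each request sends the file concerned to the head of the list. At equilibrium the files stand in size-biased order: they are drawn one after another, without replacement, with probabilities proportional to their popularities.

We take the popularities to be random. Let $\omega_1,\omega_2,\dots$ be iid weights in $[0,\infty)$, with Laplace transform $\phi$ and mean $\mu\in(0,\infty]$. Our only standing assumption is that $\rho=\mathbb P(\omega_1>0)$ is positive. File $i$ is requested with probability
$$p_i=\frac{\omega_i}{W_n},\qquad W_n=\omega_1+\dots+\omega_n .$$
The search cost $S_n\in\{0,\dots,n-1\}$ is the position of the requested file at equilibrium, with $S_n=0$ if $W_n=0$. Unless otherwise stated, probabilities are averaged over the weights.

For $\mu<\infty$, Barrera, Huillet and Paroissin [2] identified the weak limit of $S_n/n$. Barrera and Fontbona [1] extended this to the transient regime, and to arrays whose empirical distributions and means converge, the limiting mean being finite. Hattori and Hattori [9] obtained related formulas from a hydrodynamic limit. Particular deterministic weights had been treated by Fill [6] and Jelenković [10].

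For random weights of infinite mean, the results we know of concern special families. Kingman [11] computed the expected cost in the stable case, and Leisen, Lijoi and Paroissin [13] found the limits of all its moments. Kume, Leisen and Lijoi [12] considered increments of a subordinator.

In section 2 we solve the limit problem for an arbitrary weight distribution. Theorem 2.2 is a local version of the theorem of [2] with no moment assumption. Theorem 2.3 determines when $\mathbb P(S_n\ge k)$ converges for a fixed $k$. Theorem 2.4, the main result, lists all nondegenerate limits under affine normalization, with their exact domains of attraction. Theorem 2.5 gives rates when $\mu<\infty$. We then turn to moments and to caching. Section 3 contains examples.

## 2 Limiting search cost distributions

For $0<x<\rho$, put
$$\theta(x)=\phi^{-1}(1-x),\qquad g(x)=-\phi'(\theta(x)),\qquad h(x)=-\frac{\phi''(\theta(x))}{\phi'(\theta(x))}.$$
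Set $g(0)=\mu$, and $g=h=0$ on $[\rho,\infty)$. Then $\theta'=1/g$ on $(0,\rho)$, and $g(x)=\int_x^\infty h$.

The number $h(x)$ is the mean of the law proportional to $we^{-\theta(x)w}\,\mathbb P(\omega_1\in dw)$, and $-g(x)h'(x)$ is its variance. So $h$ is nonincreasing and $g$ is convex. Moreover $h(\rho-)=w_*$, the essential infimum of $\omega_1$ given $\omega_1>0$.

In this notation, the result we start from reads as follows.

**Theorem 2.1** (Barrera, Huillet and Paroissin [2]). *If $\mu<\infty$, then $S_n/n$ converges in distribution to a random variable $S$ with density $h/\mu$.*

Its proof in [2] goes through Laplace transforms. We work instead with
$$\pi_n(k)=\mathbb P(S_n\ge k).$$
Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. For $1\le k\le n-1$ we shall use the two classical decompositions
$$U_{k+1}=U_1+(1-U_1)B_k,\qquad U_1=A_kU_{k+1}.$$
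Here $B_k$ is Beta$(k,n-k)$ and independent of $U_1$, while $A_k$ is Beta$(1,k)$ and independent of $U_{k+1}$.

Part (a) of the next lemma is an elementary property of size-biased order. Part (b) rewrites the integral formula of Barrera and Paroissin [3]. The exponential clocks in its proof are those of Fill and Holst [7], and the passage to uniform order statistics is in the spirit of Pitman and Tran [17, Proposition 7].

**Lemma 2.1.** *(a) For fixed weights, and hence also for random ones, $\mathbb P(S_n=k)$ is nonincreasing in $k\ge0$.*

*(b) For $1\le k\le n-1$, with the convention $0/0=0$,*
$$\pi_n(k)=\mathbb E\left[\frac{g(U_{k+1})}{g(U_1)}\right].\tag{1}$$

**Proof.** (a) The probability $\mathbb P(S_n=k)$ is the expected popularity of the file in position $k$. Condition on the files in positions $0,\dots,k-1$ and on the unordered pair in positions $k,k+1$, with weights $a\ge b$. If $b=0$, position $k+1$ carries weight zero. Otherwise let $R$ be the total weight in positions $k$ and beyond. The orders $(a,b)$ and $(b,a)$ have probabilities proportional to $1/(R-a)$ and $1/(R-b)$, so the heavier file comes first with probability at least $1/2$.

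(b) Given the weights, let $\tau_i$ be independent exponential variables of rates $\omega_i$, with $\tau_i=\infty$ if $\omega_i=0$. Sorting the $\tau_i$ produces the size-biased order. Use exchangeability to single out file 1, write $1/W_n=\int_0^\infty e^{-sW_n}ds$, and condition on $\tau_1=t$. For $j\ge1$ this gives
$$\mathbb P(S_n=j)=n\binom{n-1}{j}\int_0^\infty\!\!\int_0^\infty\phi''(s+t)\,[\phi(s)-\phi(s+t)]^j\,\phi(s+t)^{n-1-j}\,dt\,ds .$$
Substitute $u=1-\phi(s)$ and $v=1-\phi(s+t)$, and sum over $j\ge k$. Since $\mathbb P(\mathrm{Bin}(n-1,y)\ge k)=\mathbb P(B_k\le y)$, we get
$$\pi_n(k)=\int_0^\rho\frac{n(1-u)^{n-1}}{g(u)}\int_u^\rho h(v)\,\mathbb P\big(u+(1-u)B_k\le v\big)\,dv\,du .$$
The inner integral equals $\mathbb E\,g(u+(1-u)B_k)$. ∎

The ratio in (1) always lies in $[0,1]$. This is what allows us to dispense with moments.

**Theorem 2.2.** *(a) For any weight distribution, let $c_n=n\int_0^1\phi(t)^{n-1}dt$. Then $c_n\to1/\mu$, where $1/\infty=0$. Uniformly for $k/n$ in a compact subset of $(0,\rho)$,*
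$$\mathbb P(S_n\ge k)\sim c_n\,g(k/n),\qquad \mathbb P(S_n=k)\sim\frac{c_n}{n}\,h(k/n).\tag{2}$$

*(b) Take instead deterministic weights, possibly depending on $n$, whose empirical distribution converges weakly to the law of $\omega_1$. Then (2) holds with $n/W_n$ in place of $c_n$. In particular, this version holds almost surely given the iid weights.*

**Remark 2.1.** Let $V$ be an independent uniform variable on $[0,1]$. If $\mu<\infty$, Scheffé's lemma shows that $(S_n+V)/n$ converges to $S$ in total variation. For any $\mu$ and $0<\varepsilon<\rho$, the same variable conditioned to exceed $\varepsilon$ converges in total variation to the law with density $h/g(\varepsilon)$ on $(\varepsilon,\rho)$.

The tail estimate in (b) is essentially in [9] when $\rho=1$, and in [1] when the empirical means converge to $\mu<\infty$. We include it to obtain the local estimate. Part (a) does not follow from (b) by averaging, since $\mathbb E[1/W_n]$ may be infinite for every $n$.

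**Proof.** It is enough to consider sequences with $k/n\to x\in(0,\rho)$.

(a) For each $\eta\in(0,1)$ we have $n\eta\,\phi(\eta)^{n-1}\le c_n\le n$. Hence $c_n^{1/n}\to1$, and every exponentially small quantity is $o(c_n)$. For small fixed $\delta>0$,
$$\mathbb E\left[\frac1{g(U_1)};\,U_1\le\delta\right]=n\int_0^{\theta(\delta)}\phi(t)^{n-1}dt=c_n+O\big(n(1-\delta)^{n-1}\big)\sim c_n.\tag{3}$$
The left side tends to $1/\mu$ by bounded convergence.

The event $\{U_1>\delta\}\cup\{|B_k-x|>\delta\}$ has exponentially small probability, by Hoeffding's inequality for the binomial law. It therefore contributes $o(c_n)$ to (1). Outside this event, $|U_{k+1}-x|\le2\delta$. By (3) and independence,
$$g(x+2\delta)\le\liminf\frac{\pi_n(k)}{c_n}\le\limsup\frac{\pi_n(k)}{c_n}\le g(x-2\delta).$$
Letting $\delta\to0$ proves the tail estimate.

With $m=\lfloor\delta n\rfloor$, Lemma 2.1(a) gives
$$\frac{\pi_n(k)-\pi_n(k+m)}m\le\mathbb P(S_n=k)\le\frac{\pi_n(k-m)-\pi_n(k)}m.\tag{4}$$
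Multiply by $n/c_n$, let $n\to\infty$, and then let $\delta\to0$. Both bounds tend to $-g'(x)=h(x)$.

(b) Let $T_j$ be the $j$-th smallest of the clocks $\tau_i$. Put $\psi_n(t)=n^{-1}\sum_i\omega_ie^{-\omega_it}$, with $\psi_n(\infty)=0$. A file $i$ of positive weight has position at least $k$ exactly when $\tau_i$ exceeds the $k$-th smallest of the other clocks. That time is independent of $\tau_i$ and lies between $T_k$ and $T_{k+1}$. Therefore
$$\mathbb E\,\psi_n(T_{k+1})\le\frac{W_n}n\,\pi_n(k)\le\mathbb E\,\psi_n(T_k).$$
The number of clocks below $t$ has mean $n(1-\phi(t))+o(n)$ and variance at most $n$. So $T_k$ and $T_{k+1}$ tend to $\theta(x)$ in probability. Also $\psi_n\to-\phi'$ locally uniformly on $(0,\infty)$, and $\psi_n(t)\le1/t$.

Choose $M$ such that, for large $n$, at most $k/2$ weights exceed $M$. On $\{T_k\le t\}$, at least $k/2$ of the clocks with rate at most $M$ are below $t$. Counting pairs of them gives
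$$\mathbb P(T_k\le t)\le\frac{(nMt)^2}{(k/2)(k/2-1)}\le Ct^2 .$$
Thus $1/T_k$ is uniformly integrable, and both expectations tend to $g(x)$. The local estimate follows from (4) as before. ∎

When $\mu=\infty$, Theorem 2.2 shows that $S_n/n\to0$ in probability, so we must look nearer the head of the list. For $\alpha\in[0,1]$, consider the condition
$$(\mathrm R_\alpha)\qquad 1-\phi\ \text{ is regularly varying at $0$ with index }\alpha .$$
By [4, Corollary 8.1.7], for $\alpha<1$ it means that $\mathbb P(\omega_1>w)$ is regularly varying at infinity with index $-\alpha$. For $\alpha=1$ it means that $\mathbb E\min(\omega_1,w)$ is slowly varying, which includes the case $\mu<\infty$.

Put
$$\beta=\frac1\alpha-1\in[0,\infty],\qquad \ell_\alpha(k)=\mathbb E A_k^\beta=\prod_{j=1}^k\frac j{j+\beta},$$
so that $\ell_0(k)=0$. For each $k\ge1$, the map $\alpha\mapsto\ell_\alpha(k)$ is a bijection of $[0,1]$. For $0<\alpha<1$, let $Y_\alpha$ be the random variable on $\{0,1,\dots\}$ with $\mathbb P(Y_\alpha\ge k)=\ell_\alpha(k)$.

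**Theorem 2.3.** *For $\alpha\in[0,1]$, the following are equivalent:*

*(i) $(\mathrm R_\alpha)$ holds;*

*(ii) $\pi_n(k)\to\ell_\alpha(k)$ for every $k\ge1$;*

*(iii) $\pi_n(k)\to\ell_\alpha(k)$ for some $k\ge1$.*

*If they hold with $\alpha>0$, then $c_n\sim\Gamma(1/\alpha)/g(1/n)$ and, for each $\varepsilon\in(0,\rho)$,*
$$\pi_n(k)\sim k^\beta\ell_\alpha(k)\,\frac{g(k/n)}{g(1/n)}\qquad\text{uniformly for }1\le k\le(\rho-\varepsilon)n.\tag{5}$$

**Remark 2.2.** The variable $Y_\alpha$ is the search cost in the stable model of [11, 13]. For $0<\alpha<1$, the implication (i)⇒(ii) can also be derived from the known convergence of size-biased permutations [17, Proposition 15].

For positive weights, $1-\pi_n(1)=\mathbb E\sum_ip_i^2$. The equivalence for $k=1$ is thus known from work on this quantity; see Fuchs, Joffe and Teugels [8], and also [14, 16]. What we add is the converse for every other $k$, and the uniform formula (5). The converse uses a compactness argument of the kind employed for Mercerian theorems [4, Chapter 5].

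**Proof.** Let $H=1/g=\theta'$, an increasing function on $(0,\rho)$. We first check that $(\mathrm R_\alpha)$ is equivalent to
$$\lim_{x\to0}\frac{H(bx)}{H(x)}=b^\beta\qquad\text{for all }b\in(0,1).\tag{6}$$
By inversion of monotone functions, $(\mathrm R_\alpha)$ is equivalent to $\theta(bx)/\theta(x)\to b^{1/\alpha}$ for all $b\in(0,1)$, where $b^\infty=0$. This follows from (6) by l'Hôpital's rule. For $\alpha>0$, the reverse implication is the monotone density theorem [4, §1.7]. For $\alpha=0$, it follows from the inequalities $\theta(x)\le xH(x)$ and $(b'-b)xH(bx)\le\theta(b'x)$, where $b<b'<1$.

Now fix $k$ and write $A=A_k$. Define $r(x)=\mathbb E H(Ax)/H(x)$ for $x<\rho$, and $r(x)=0$ otherwise. Then $0\le r\le1$, the function $r$ is continuous on $(0,\rho)$, and (1) becomes
$$\pi_n(k)=\mathbb E\,r(U_{k+1})=n\binom{n-1}k\int_0^1r(x)\,x^k(1-x)^{n-k-1}dx.\tag{7}$$
Under (6), $r(x)\to\mathbb EA^\beta$ as $x\to0$. So (i) implies (ii), which implies (iii).

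*Proof that (iii) implies (i).* Write $\ell=\ell_\alpha(k)$. With $x=1-e^{-y}$, (7) gives
$$\int_0^\infty r(x)\,x^ke^{-sy}dy=(\ell+o(1))\,k!\,s^{-k-1}$$
as $s\to\infty$ through the integers, and then through the reals by monotonicity. Karamata's Tauberian theorem [4, §1.7] yields
$$\int_0^xr(v)\,v^kdv=(\ell+o(1))\frac{x^{k+1}}{k+1}\qquad(x\to0).\tag{8}$$
By the mean value theorem, for each $a\in(0,1)$ there are points $\xi=\xi(x)\in[ax,x]$ with $r(\xi)\to\ell$.

If $\ell=0$, then for every $a\in(0,1)$,
$$\frac{H(a^2x)}{H(x)}\le\frac{H(a\xi)}{H(\xi)}\le\frac{r(\xi)}{\mathbb P(A\ge a)}\longrightarrow0 .$$
This is (6) with $\beta=\infty$.

If $\ell>0$, choose $a<1$ with $\mathbb P(A>a^2)\le\ell/2$. For small $x$,
$$\frac{H(a^2x)}{H(ax)}\ge\frac{H(a^2\xi)}{H(\xi)}\ge r(\xi)-\frac\ell2\ge\frac\ell3 .$$
Take any sequence $x_j\to0$. By iterating this bound, the monotone functions $v\mapsto H(x_jv)/H(x_j)$ are eventually bounded away from $0$ and $\infty$ on each compact subset of $(0,\infty)$. By Helly's theorem, a subsequence converges pointwise to a positive nondecreasing function $H_*$ with $H_*(1)=1$. To prove (6), it suffices to show that $H_*(v)=v^\beta$.

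By bounded convergence, $r(x_jv)\to\mathbb EH_*(Av)/H_*(v)$. By (8), this limit equals $\ell$ for almost every $v$. In other words,
$$\ell\,v^kH_*(v)=k\int_0^v(v-u)^{k-1}H_*(u)\,du .$$
The right side is continuous and $H_*$ is monotone, so the identity holds for all $v>0$. It follows that $H_*$ is smooth and satisfies the Euler equation $(v^kH_*)^{(k)}=(k!/\ell)H_*$. Hence $H_*(e^s)$ is an exponential polynomial in $s$, whose exponents $z$ solve
$$\prod_{j=1}^k(z+j)=\prod_{j=1}^k(\beta+j).$$

Since $H_*(e^s)$ is bounded as $s\to-\infty$, only roots with $\operatorname{Re}z\ge0$ occur. These roots are simple, because $\sum_j(z+j)^{-1}$ has positive real part. The only real one is $\beta$. The others satisfy $\operatorname{Re}z<\beta$, because $|z+j|>\operatorname{Re}z+j$.

Suppose that a nonreal root occurs, and let $\sigma<\beta$ be the smallest real part that occurs. Then $e^{-\sigma s}H_*(e^s)=P(s)+o(1)$ as $s\to-\infty$, where $P$ is a nonzero real trigonometric sum without constant term. Such a sum is almost periodic with mean zero, so $\liminf_{s\to-\infty}P(s)<0$. This contradicts $H_*>0$. Thus $H_*(v)=v^\beta$.

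*Proof of the asymptotic formulas.* Let $\alpha>0$. By Potter's bounds [4, Theorem 1.5.6], there is $\delta>0$ such that
$$H(y)/H(x)\le2\max(1,y/x)^{\beta+1}\qquad\text{for }0<x,y\le\delta .$$
The variables $nU_1$ converge in law to a standard exponential variable $E$, and each of their moments is bounded. So
$$X_n=\mathbf 1_{\{U_1\le\delta\}}\,H(U_1)/H(1/n)$$
converges in law to $E^\beta$ and is bounded in $L^4$. By (3), $c_ng(1/n)\to\Gamma(1+\beta)=\Gamma(1/\alpha)$.

Note that $k^\beta\ell_\alpha(k)\to\Gamma(1+\beta)$ as $k\to\infty$. By passing to subsequences, it suffices to prove (5) in three cases. If $k$ is constant, it follows from (ii) and (6). If $k/n\to x>0$, it follows from Theorem 2.2.

In the last case, $k\to\infty$ and $k/n\to0$. Then $nU_{k+1}/k\to1$ in probability. For integers $m\le k$,
$$\mathbb E\,U_{k+1}^{-m}=\frac{n(n-1)\cdots(n-m+1)}{k(k-1)\cdots(k-m+1)} .$$
So $X_n'=g(U_{k+1})/g(k/n)$ tends to $1$ in probability, and it is bounded in $L^4$ by monotonicity and Potter's bounds. By (1),
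$$\pi_n(k)\frac{g(1/n)}{g(k/n)}=\mathbb E[X_nX_n']+O\big((1-\delta)^ng(1/n)\big)\longrightarrow\Gamma(1+\beta),$$
since $g(1/n)$ grows at most polynomially. ∎

We now have limits on the scales $n$ and $1$. The main theorem says that no intermediate scale, and no centering, produces another one.

**Theorem 2.4.** *There exist $a_n>0$ and $b_n\in\mathbb R$ such that $(S_n-b_n)/a_n$ converges in distribution to a nondegenerate real random variable if and only if one of the following holds:*

*(a) $\mu<\infty$, in which case $S_n/n\xrightarrow{d}S$;*

*(b) $(\mathrm R_\alpha)$ holds for some $\alpha\in(0,1)$, in which case $S_n\xrightarrow{d}Y_\alpha$.*

*Up to increasing affine maps, these are the only nondegenerate limits.*

*Moreover, $S_n\to0$ in probability if and only if $(\mathrm R_0)$ holds, and $S_n\to\infty$ in probability if and only if $(\mathrm R_1)$ holds. In the latter case, $g(S_n/n)/g(1/n)$ converges in distribution to the uniform law on $[0,1]$.*

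**Remark 2.3.** In particular, the hypothesis $\mu<\infty$ of Theorem 2.1 is necessary for a continuous limit under any affine normalization. The last assertion is equivalent to Theorem 2.1 when $\mu<\infty$. It extends that theorem to every weight distribution for which the search cost tends to infinity.

**Proof.** Sufficiency, and the criteria for $S_n\to0$ and $S_n\to\infty$, follow from Theorems 2.2 and 2.3. Once necessity is proved, uniqueness up to affine maps follows from the convergence of types theorem.

Suppose that $Z_n=(S_n-b_n)/a_n$ converges to a nondegenerate $Z$. Choose $-L<z_1<z_2<L$ such that $Z$ charges both $(-L,z_1)$ and $(z_2,L)$, and $\mathbb P(|Z|<L)>2/3$. For large $n$, the same holds for $Z_n$. Since $S_n$ is a nonnegative integer, this forces $2La_n\ge1$ and $b_n+z_1a_n>0$.

We also have $b_n\le3La_n+1$. Otherwise, shifting the interval $[b_n-La_n,b_n+La_n]$ to the left by $\lfloor2La_n\rfloor+1$ would give a disjoint interval in $[0,\infty)$. By Lemma 2.1(a), both intervals would have probability greater than $2/3$.

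Thus $b_n/a_n$ is bounded and $S_n/a_n$ is tight. With $k_n=\lceil(z_2-z_1)a_n\rceil$, the event $\{Z_n>z_2\}$ implies $S_n\ge k_n$. So there is $c>0$ such that
$$\pi_n(k_n)\ge c\quad\text{for all large }n.\tag{9}$$

*First case: $a_n$ does not tend to infinity.* Along a subsequence, $(a_n,b_n)\to(a,b)$ with $0<a<\infty$, and $S_n$ converges in law to $aZ+b$. This is a nondegenerate law on the nonnegative integers with nonincreasing masses. Its two smallest atoms are therefore $0$ and $1$, so the law of $Z$ determines $(a,b)$.

No other subsequence can have $a_n\to\infty$. If one did, then along a further subsequence $S_n/a_n$ would converge to a translate of $Z$. But the bound $\mathbb P(S_n=k)\le1/(k+1)$ prevents such a limit from having an atom other than $0$.

Hence $(a_n,b_n)\to(a,b)$ along the whole sequence, and $\pi_n(1)$ has a limit in $(0,1)$. Theorem 2.3 gives (b).

*Second case: $a_n\to\infty$.* We assume $\mu=\infty$ and derive a contradiction. By Theorem 2.2 and (9), $k_n/n\to0$, while $k_n\to\infty$.

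Choose $K$ with $e^{-K}\le c/4$. Then $\mathbb P(U_1>K/n)\le c/4$, and $\mathbb P(U_{k_n+1}<k_n/(2n))\to0$. So (1) and (9) give, for all large $n$,
$$g\Big(\frac{k_n}{2n}\Big)\ge\frac c2\,g\Big(\frac Kn\Big).\tag{10}$$
Fix $\lambda>1$. For small $x$, the integer $n=\lceil K/x\rceil$ satisfies $K/n\le x$ and $\lambda x\le k_n/(2n)$. Hence
$$g(\lambda x)\ge\frac c2\,g(x)\qquad\text{for }0<x\le x_0(\lambda).\tag{11}$$
The constant $c/2$ does not depend on $\lambda$.

Let $M\ge1$ be an integer, and apply (11) with $\lambda=4M$ and $x=k_n/(2n)$. Together with (10), this gives $g(2Mk_n/n)\ge(c^2/4)\,g(K/n)$ for large $n$. By (1),
$$\pi_n(Mk_n)\ge\frac{c^2}4\,\mathbb P\Big(U_1>\frac Kn,\ U_{Mk_n+1}\le\frac{2Mk_n}n\Big)\longrightarrow\frac{c^2}4e^{-K}.$$
Since $M$ is arbitrary, this contradicts the tightness of $S_n/a_n$. So (a) holds.

*The uniform limit.* Assume $(\mathrm R_1)$, so that $g$ is slowly varying at $0$. Fix $y\in(0,1)$, and let $j_n$ be the least integer with $g(j_n/n)\le y\,g(1/n)$. Slow variation gives $j_n\to\infty$. Since $g((j_n-1)/n)>y\,g(1/n)$ stays away from $0$, we have $\limsup j_n/n<\rho$.

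By slow variation near $0$ and continuity elsewhere, $g(j_n/n)\sim g((j_n-1)/n)$. Hence $g(j_n/n)/g(1/n)\to y$. Now (5) gives
$$\mathbb P\big(g(S_n/n)\le y\,g(1/n)\big)=\pi_n(j_n)\longrightarrow y.\qquad∎$$

We return to the case $\mu<\infty$ and measure the error in Theorem 2.1. Put
$$d_n=\sup_x\big|\mathbb P(S_n/n\ge x)-\mathbb P(S\ge x)\big|,\qquad e_n=\mathbb E\big[\omega_1\min(1,\omega_1/n)\big].$$

**Theorem 2.5.** *Assume $\mu<\infty$. Then $d_n\ge c\,e_n$ for large $n$ and some $c>0$, and*
$$d_n=\frac{\kappa+o(1)}{\sqrt n}+O(e_n),\qquad\text{where }\ \kappa=\frac{w_*}\mu\sqrt{\frac{\rho(1-\rho)}{2\pi}} .$$
*In particular, $\sqrt n\,d_n\to\kappa$ if $\mathbb E\,\omega_1^{3/2}<\infty$. If $\rho=1$ and $(1-x)h'(x)$ is bounded near $1$, then $d_n\asymp e_n$. The constants may depend on the weight distribution.*

**Remark 2.4.** The two terms come from opposite ends of the list. Large weights near the head produce $e_n$. Fluctuations in the number of files of positive weight produce $\kappa/\sqrt n$.

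**Proof.** Let $G=g/\mu$ be the survival function of $S$, and let $\delta_n=1-G(1/n)$. Since $\theta(1/n)\sim1/(n\mu)$,
$$\delta_n=\mu^{-1}\,\mathbb E\big[\omega_1(1-e^{-\omega_1\theta(1/n)})\big]\asymp e_n .$$
On $(0,1/n]$, the function $\mathbb P(S_n/n\ge x)$ is constant while $G$ drops by $\delta_n$. So $d_n\ge\delta_n/2$.

Since $G$ is convex and nonincreasing with $G(0)=1$, and $B_k\le U_{k+1}\le B_k+U_1$, we have
$$G(B_k)-[1-G(U_1)]\le G(U_{k+1})\le\frac{G(U_{k+1})}{G(U_1)}\le G(B_k)+[1-G(U_1)].$$
By Jensen's inequality, $\mathbb E[1-G(U_1)]\le\delta_n$. Also $G$ varies by at most $\delta_n$ on any interval of length $1/n$. As $\mathbb EB_k=k/n$, it follows from (1) that
$$|d_n-J_n|\le2\delta_n,\qquad\text{where }\ J_n=\max_{1\le k<n}\big[\mathbb E\,G(B_k)-G(k/n)\big].\tag{12}$$

Write $G(z)=\int(y-z)_+\,\nu(dy)$. The measure $\nu$ has density $-h'/\mu$ on $(0,\rho)$ and mass $w_*/\mu$ at $\rho$. With $x=k/n$, the bracket in (12) equals $\int D\,d\nu$, where
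$$D(y)=\mathbb E(y-B_k)_+\ \text{ for }y\le x,\qquad D(y)=\mathbb E(B_k-y)_+\ \text{ for }y\ge x .$$
Since $\operatorname{Var}B_k=x(1-x)/(n+1)$,
$$0\le D(y)\le\min\Big(\frac1{\sqrt n},\frac1{n|y-x|}\Big).\tag{13}$$
We split the integral into three parts.

*On $(0,\rho/2)$.* Here $g$ is bounded below and $\theta(y)\ge y/\mu$. So the density of $\nu$ is at most $C\,\mathbb E[\omega_1^3e^{-\omega_1y/\mu}]$. For $a>0$ and $z=a/n$,
$$\int_0^\infty D(y)\,a^2e^{-ay}dy=\mathbb Ee^{-aB_k}-e^{-ax}\le(1+z)^{-k}-e^{-kz}\le\min(1,z).$$
The first inequality is Jensen's, because $B_k$ times an independent Gamma$(n)$ variable is Gamma$(k)$. The second follows from $1-((1+z)e^{-z})^k\le kz^2/2$ and $(1+z)^k\ge kz$. Taking $a=\omega_1/\mu$ shows that this part is $O(e_n)$, uniformly in $k$.

*On $[\rho/2,\rho)$.* Here $\nu$ is finite and has no atoms, so intervals of length $2\eta$ have uniformly small mass as $\eta\to0$. Apply (13) separately for $|y-x|\le\eta$ and $|y-x|>\eta$. This shows that the second part is $o(n^{-1/2})$, uniformly in $k$.

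*At $\rho$.* If $\rho=1$, then $D(\rho)=0$. Otherwise $D(\rho)$ increases with $k$ while $k\le n\rho$, and decreases afterwards. Its maximum is thus attained at $k=n\rho+O(1)$. For such $k$, the variable $\sqrt n(B_k-\rho)$ is bounded in $L^2$ and converges in law to $N(0,\rho(1-\rho))$. Hence
$$\sqrt n\,\max_kD(\rho)\longrightarrow\sqrt{\rho(1-\rho)/(2\pi)} .$$

Together with (12), these three estimates prove the expansion of $d_n$. If $\mathbb E\,\omega_1^{3/2}<\infty$, then $\sqrt n\,e_n\to0$ by dominated convergence.

Finally, suppose that $\rho=1$ and $|h'(y)|\le C/(1-y)$ on $[1/2,1)$. The second part is then at most a constant times
$$\int_0^1\frac{D(y)}{1-y}dy=\mathbb E\Big[(1-B_k)\ln\frac{1-B_k}{1-x}\Big]\le\frac{\operatorname{Var}B_k}{1-x}\le\frac1n .$$
Since $1/n=O(e_n)$, we get $d_n\asymp e_n$. ∎

Formula (5) also gives the moments of $S_n$, including their growth when the corresponding moment of the limit is infinite.

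**Corollary 2.1.** *Assume $(\mathrm R_\alpha)$ with $0<\alpha\le1$, and let $q>0$. If $q<\beta$, then $\mathbb ES_n^q\to\mathbb EY_\alpha^q<\infty$. If $q\ge\beta$, then*
$$\mathbb ES_n^q\sim I_n:=q\,c_nn^q\int_{1/n}^\rho x^{q-1}g(x)\,dx .$$
*For $q>\beta$ this becomes $\mathbb ES_n^q\sim c_nn^q\int_0^\infty(1-\phi(t))^q\phi''(t)\,dt$, and the integral is finite.*

**Proof.** We use $\mathbb ES_n^q=\sum_{k\ge1}(k^q-(k-1)^q)\,\pi_n(k)$.

If $q<\beta$, choose $\beta'\in(q,\beta)$. By (5) and Potter's bounds, $\pi_n(k)\le Ck^{-\beta'}$ for $k\le\delta n$ and some $\delta>0$. By monotonicity this extends to $k\le n$ with a larger constant. Dominated convergence gives the first claim.

If $q\ge\beta$, write $I_n=q\,c_n\int_1^{n\rho}y^{q-1}g(y/n)\,dy$. Since $c_ng(y/n)\to\Gamma(1/\alpha)y^{-\beta}$, Fatou's lemma gives $I_n\to\infty$. So, for fixed $K$, the terms with $k<K$ and the part $y<K$ of the integral are negligible.

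For $K\le k\le(\rho-\varepsilon)n$, formula (5) shows that the ratio of the $k$-th term to $q\,c_n\int_k^{k+1}y^{q-1}g(y/n)\,dy$ is uniformly close to $1$ when $K$ and $n$ are large. The remaining parts of the sum and of the integral are eventually at most $2c_nn^qg(\rho-\varepsilon)$ each. This is an arbitrarily small fraction of $I_n$ when $\varepsilon$ is small.

For $q>\beta$, the function $x^{q-1}g(x)$ is integrable at $0$, and $x^qg(x)\to0$. Integrating by parts and putting $x=1-\phi(t)$ gives the last formula. ∎

These results apply to caching, since $\pi_n(k)$ is the stationary fault probability of a least-recently-used cache holding $k$ files. Theorem 2.2(a) is a form of Fagin's approximation [5], averaged over the weights and valid for every weight distribution. For $x,y\in(0,\rho)$, it gives
$$\frac{\pi_n(\lfloor xn\rfloor)}{\pi_n(\lfloor yn\rfloor)}\longrightarrow\frac{g(x)}{g(y)},$$
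even when both probabilities tend to zero. For caches of fixed size, Theorem 2.3 gives a dichotomy: the fault probability converges for every size $k\ge1$ or for none. When it converges, its limit for one size determines the limits for all the others.

## 3 Examples

The first three examples have infinite mean. The last one illustrates the rates of Theorem 2.5.

**Example 3.1.** Take positive stable weights, $\phi(t)=\exp(-t^\alpha)$ with $0<\alpha<1$. Writing $L=-\ln(1-x)$, we find
$$g(x)=\alpha(1-x)L^{-\beta},\qquad h(x)=L^{-\beta}\Big(\alpha+\frac{1-\alpha}L\Big),\qquad c_n\sim\Gamma(1+1/\alpha)\,n^{-\beta}.$$
So $\mathbb P(S_n=k)\sim\Gamma(1+1/\alpha)\,n^{-1/\alpha}h(k/n)$ when $k/n$ stays away from $0$ and $1$. Corollary 2.1 gives
$$\mathbb ES_n\sim\begin{cases}\alpha/(1-2\alpha)&\text{if }\alpha<1/2,\\ \ln n&\text{if }\alpha=1/2,\\ \Gamma(1/\alpha)\,\Gamma(2-1/\alpha)\,(n/2)^{2-1/\alpha}&\text{if }\alpha>1/2.\end{cases}$$
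The first line is Kingman's value [11].

**Example 3.2.** Let $\mathbb P(\omega_1>w)=1/w$ for $w\ge1$. Then $\mu=\infty$ and $(\mathrm R_1)$ holds, so no affine normalization has a nondegenerate limit. Here $g(x)\sim\ln(1/x)$ as $x\to0$, and (5) gives $\pi_n(\lceil n^y\rceil)\to1-y$ for $0<y<1$. Thus $\ln(1+S_n)/\ln n$ is asymptotically uniform on $[0,1]$. This may be compared with the deterministic Zipf weights studied in [6].

**Example 3.3.** Let $\mathbb P(\omega_1=4^j)=2^{-j}$ for $j\ge1$. The tail is of order $w^{-1/2}$ but is not regularly varying, so no condition $(\mathrm R_\alpha)$ holds. Therefore $\pi_n(k)$ fails to converge for every $k\ge1$, and no affine normalization has a nondegenerate limit. The local estimate (2) is still valid, with $c_n\asymp1/n$.

**Example 3.4.** The Poisson$(\lambda)$ and geometric$(p)$ weights treated in [2] have $w_*=1$, with $1-\rho=e^{-\lambda}$ and $1-\rho=p$ respectively. In these two cases,
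$$\sqrt n\,d_n\to\frac1\lambda\sqrt{\frac{e^{-\lambda}(1-e^{-\lambda})}{2\pi}}\qquad\text{and}\qquad\sqrt n\,d_n\to\sqrt{\frac{p^3}{2\pi(1-p)}} .$$

For Gamma$(a)$ weights, $h(x)=(a+1)(1-x)^{1/a}$, and so $d_n\asymp1/n$.

Now let $\mathbb P(\omega_1>w)=w^{-a}$ for $w\ge1$, with $a>1$. Since $\omega_1\ge1$, we have $1-x\le g(x)$. So $(1-x)|h'(x)|$ is at most the variance of the tilted law introduced at the start of section 2, which stays bounded as $x\to1$. Hence $d_n$ has exact order $n^{1-a}$ for $a<2$, $(\ln n)/n$ for $a=2$, and $1/n$ for $a>2$.

We end with a question that we have not settled. Let $f$ be a bounded, monotone, nonconstant function on the nonnegative integers. Does the convergence of $\mathbb Ef(S_n)$ imply $(\mathrm R_\alpha)$ for some $\alpha$? Theorem 2.3 shows that it does when $f$ has a single jump.
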